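# Exact Limits on Invisibly Tracing Poisson Flows Through Causal Delay-Only Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packet timings can link the flows that enter an anonymous network to the flows that leave it. Existing guarantees for invisible flow fingerprinting assume that the network is a known collection of $M/M/1$ queues. We let the network defend itself: it may delay packets by any causal rule, unknown to the tracers and coordinated across flows, but it may not add or drop packets. For independent Poisson flows of rate $\lambda$, observed for a time $T\to\infty$ and each delayed by at most $D$ on average, we show that the limit of tracing is set by the exponent
$$E=\lambda\min\Big\{\sum_{k\ge0}\pi_k\log\frac{\pi_k}{\pi_{k+1}}\;:\;\pi\text{ is a distribution on }\{0,1,\dots\}\text{ with mean at most }\lambda D\Big\}.$$
Two scenarios are analyzed. In the first, Alice alters nothing and gives Bob her timing records. In the second, they share only a secret key, Alice invisibly fingerprints each of $m$ flows with probability $p$, and Bob decodes flow by flow; here $mp\ge1$ and $e^{-o(T)}\le mp^2=o(T)$. In each scenario, if $R<E$, one scheme distinguishes $e^{RT}$ flows or fingerprints against all such networks. If $R>E$, a bank of state-dependent queues defeats every scheme. As $\lambda D\to\infty$, $E\sim\kappa/(\lambda D^2)$, where $\kappa\approx3.787$ is determined by the first zero of the Airy function. By comparison, $M/M/1$ queues with the same delay permit an exponent of about $1/D$.

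## I. Introduction

Encryption conceals what a packet contains but not when it was sent. A network that sends no dummy traffic can obscure timings only by holding packets, and its users tolerate limited delay. An analyst who watches both sides of the network can therefore try to match each outgoing flow with an incoming one.

A passive analyst records the timings on both sides and compares them. An active analyst perturbs the timings so that each flow carries its own identifier, which is called flow fingerprinting [4]. A fingerprint must survive the network, and it must also go unnoticed by a warden who guards the network.

Soltani et al. [1], [2], building on [3] and on the timing capacity of Anantharam and Verdú [5], proved that both requirements can be met when Poisson flows cross parallel $M/M/1$ queues. If the queues have mean delay $D$, their scheme invisibly traces about $e^{CT}$ flows out of about $e^{2CT}$, where
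$$C=\lambda\log\Big(1+\frac1{\lambda D}\Big).\tag{1}$$
Other work allows hostile delays. Sundaresan and Verdú [6] gave a decoder that needs only a bound on the average service time. Giles and Hajek [7] studied delay-constrained jammers facing a transmitter who need not look innocent, and Elices and Pérez-González [8] posed fingerprinting as a detection game. Blum et al. [9] detected relayed flows under a hard delay bound using a number of packets quadratic in that bound, and He and Tong [10] obtained exponentially small false alarm probabilities under hard delay or memory bounds.

There is also related work on mutual information. Shirani et al. [11] showed that it gives the threshold for matching independent pairs with a known joint law. Gallager [12] showed that delivery with mean delay $D$ reveals at least $-\lambda\log(1-e^{-\lambda D})$ nats per second about Poisson arrivals, a bound that is exponentially small in $D$. The closest formula to ours is due to Li et al. [13], who found the least leakage rate of an i.i.d. electricity demand filtered causally through a finite battery. Our functional $J$ below is the continuous-time Poisson counterpart of their expression, and our defending queue is the counterpart of their policy.

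To our knowledge, none of these results determines how many flows can be traced when the network is designed to prevent tracing. A mutual information bound does not settle this. The analyst does not know the network's rule, the rule need not be stationary, and the network can deliberately shape one output to resemble the output of a different input.

We therefore ask: among all causal networks that only delay packets, by at most $D$ on average, which is hardest to trace through, and how many Poisson flows can be traced through it without detection? We find the exact exponent $E$.

- For passive tracing, $E$ is a sharp threshold. Above it, we determine the best possible exponent of the anonymity set. Coordinating flows does not improve either exponent for the network (Theorem 1).
- For invisible fingerprinting with flow-by-flow decoding, the threshold is again $E$, provided $mp\ge1$ and $e^{-o(T)}\le mp^2=o(T)$. This range includes both scenarios of [1] (Theorem 2).
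- We always have $E<C$, and $E$ is of order $1/(\lambda D^2)$ for large $\lambda D$ (Theorem 3). A visible fingerprint in a single flow still attains $C$ against every such network (Theorem 4). Thus the cost of invisibility grows without bound with $\lambda D$.

The main tool is a score that is analyzed in both directions of time. Forward in time, causality forces the true input to score highly. Backward in time, the score gives a probability density, so an unrelated input rarely scores highly against any output.

Section II gives the model and defines $E$. Sections III and IV contain the constructions and analyses for the two scenarios. Section V discusses the size of $E$, the cost of invisibility and the limits of the model, and Section VI concludes.

## II. System Model, Definitions, and Metrics

### A. System Model

A *path* is a nondecreasing, right-continuous function with values in $\{0,1,\dots\}$ that counts packets. The $m$ input links carry independent Poisson processes $N_1,\dots,N_m$ of rate $\lambda$ on $[0,T]$. Alice may delay packets, and she releases paths $X_i\le N_i$. The warden Willie observes $X_1,\dots,X_m$. The network then delivers paths $Y_i\le X_i$. Bob sees these in a uniformly random order that is independent of everything else. Alice receives no feedback from the network.

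The network is *causal*: each $Y_i(t)$ is a measurable function of the restrictions of $X_1,\dots,X_m$ to $[0,t]$ and of private randomness $\omega$. This randomness is independent of the traffic and of everything held by Alice and Bob. The network's rule may depend on $T$ and on their scheme, and they do not know it. The model allows arbitrary topologies, independent cross traffic, reordering, and joint scheduling of all flows.

The parameters $\lambda,D>0$ are fixed, and $b=\lambda D$. Logarithms are natural. Limits are taken as $T\to\infty$ unless stated otherwise.

### B. Definitions

**Definition 1** (Delay budget). Flow $i$ is *timely* if
$$\int_0^T\big(X_i(t)-Y_i(t)\big)\,dt\le bT.$$
A network is timely if it makes every flow timely on every input.

The integral is the total time that the flow's packets spend in the network before $T$. A flow has about $\lambda T$ packets, so the budget is $D$ per packet.

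**Definition 2** (Invisibility). As in [1], Willie decides between $H_0$ (Alice is inactive) and $H_1$ (Alice uses her scheme). The scheme is *invisible* if the smallest value of $(\mathbb P_{\rm FA}+\mathbb P_{\rm MD})/2$ over all tests tends to $1/2$. Here $\mathbb P_{\rm FA}$ and $\mathbb P_{\rm MD}$ are the false alarm and missed detection probabilities.

**Definition 3** (Reliability). A failure occurs for flow $i$ if it is timely and Bob's answer for $Y_i$ is wrong. A scheme is *reliable* if the failure probability tends to zero uniformly over $i$ and over all causal networks.

**Definition 4** (Tracing exponent). Let $\mathcal P(b)$ be the set of distributions on $\{0,1,\dots\}$ with mean at most $b$. Define
$$J(\pi)=\sum_{k\ge0}\pi_k\log\frac{\pi_k}{\pi_{k+1}},\qquad J^*(b)=\inf_{\pi\in\mathcal P(b)}J(\pi),\qquad E=\lambda J^*(\lambda D).$$

If $\xi$ has law $\pi$, then $J(\pi)$ is the Kullback–Leibler divergence $\mathcal D(\xi+1\,\|\,\xi)$ between the laws of $\xi+1$ and $\xi$. The geometric distribution with mean $b$ has $J=\log(1+1/b)$, so $E\le C$.

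A *profile* is a function $r$ on the integers that vanishes for $k\le0$ and is bounded away from $0$ and $\infty$ on $k\ge1$. For a profile $r$, let
$$J_r(\pi)=\sum_{k\ge0}\pi_k\big[\log r(k+1)+1-r(k)\big].$$

**Fact 1.** We have $J=\sup_rJ_r$. The infimum defining $J^*$ is attained, and $J^*$ is positive, convex and continuous on $(0,\infty)$.

**Proof.** Rearranging gives
$$J_r(\pi)=\pi_0+\sum_{k\ge1}\big[\pi_{k-1}\log r(k)-\pi_k(r(k)-1)\big].$$
Maximize each bracket over $r(k)\in[1/K,K]$. The maximum is nonnegative, and as $K\to\infty$ it increases to $\pi_{k-1}\log(\pi_{k-1}/\pi_k)-\pi_{k-1}+\pi_k$. These limits sum to $J(\pi)-\pi_0$, so monotone convergence gives the first claim.

Each $J_r$ is linear and continuous in $\ell^1$. Hence $J$ is convex and lower semicontinuous. The set $\mathcal P(b)$ is compact in $\ell^1$, so the infimum is attained. It is positive because $\xi$ and $\xi+1$ never have the same law. Finally, $J^*$ is finite and convex, and therefore continuous. $\square$

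## III. Scenario 1: No Flow Is Altered

Here $X_i=N_i$, and Alice gives Bob the labeled records $X_1,\dots,X_m$. Willie has nothing to detect.

**Theorem 1.** *Consider the setting of Section II-A with $m=\lceil e^{RT}\rceil$ unaltered flows, where $R>0$ and Bob knows all the inputs.*

*(a) If $R<E$, Bob can reliably name the input of each output.*

*(b) If $R\ge E$ and $\gamma>0$, Bob can reliably give for each output a list of at most $e^{(R-E+\gamma)T}$ inputs that contains the correct one.*

*(c) If $0<\gamma<R-E$, there is a timely causal network, acting separately on each flow, with the following property. Suppose Bob uses all inputs and outputs jointly to assign each output a list of at most $e^{(R-E-\gamma)T}$ inputs. Then the expected fraction of lists containing the correct input tends to zero.*

**Proof.**

**Construction (Bob's test):** Fix $0<\delta<E$. By continuity, choose $\eta\in(0,1/3)$ such that $\lambda(1-3\eta)J^*(b')>E-\delta/3$, where $b'=b/(1-3\eta)$. By Fact 1 and the compactness of $\mathcal P(b')$, there is a finite set $\mathcal R$ of profiles such that
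$$\max_{r\in\mathcal R}\ \lambda(1-3\eta)J_r(\pi)>E-\delta/3\qquad\text{for all }\pi\in\mathcal P(b').\tag{2}$$

Take deterministic times $t_0<t_1<t_2\le T$ with $t_0\sim\eta T$, $t_1\sim(1-\eta)T$ and $t_2\sim T$. Put $I_1=[t_0,t_1]$ and $I_2=[t_1,t_2]$.

Bob rounds each output $y$ to $\hat y(t)=y(\lfloor tT\rfloor/T)$. For a path $x\ge\hat y$ on $I_1$ with unit jumps, he sets $Q=x-\hat y$ and computes
$$S_r(x,y)=\sum_{\substack{t\in(t_0,t_1]\\ x\text{ jumps at }t}}\log r\big(Q(t-)+1\big)+\lambda\int_{I_1}\big(1-r(Q(t))\big)\,dt.$$
We use two terms.

- The path $x$ *fits* $y$ if $x\ge\hat y$ on $I_1$, $x(t_1)\le2\lambda T$, and $\max_{r\in\mathcal R}S_r(x,y)\ge(E-\delta/2)T$.
- The path $x$ *follows* $y$ if $\int_{I_2}|x-y|\,dt\le bT$.

Bob lists the inputs that fit $y$. For part (a), he then names the listed input that follows $y$, if there is exactly one. Forming a list from a prefix and pruning it with a suffix is an idea from coding against causal adversaries [14].

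**Analysis:** (*Reliability*) By a *Poisson path* on an interval we mean a fixed initial value plus a Poisson process of rate $\lambda$.

**Fact 2.** For large $T$, every fixed $y$ and every Poisson path $X'$ on $I_1$,
$$\mathbb P(X'\text{ fits }y)\le e^{-(E-\delta)T}.$$

**Proof.** Fix $r$ and a terminal value $n\ge\hat y(t_1)$. A Poisson path with jump times $s_1<\dots<s_k$ has density $\lambda^ke^{-\lambda|I_1|}$. Almost surely no $s_j$ is a jump time of $\hat y$, so $Q(s_j-)+1=Q(s_j)$. Multiplying the density by $e^{S_r}$ therefore gives
$$\prod_{j=1}^k\lambda r(Q(s_j))\cdot\exp\Big(-\lambda\int_{I_1}r(Q(t))\,dt\Big).$$
This is the path density of a process that starts from $n$ at time $t_1$, runs backward in time, and steps down from its current value $v$ at rate $\lambda r(v-\hat y(t))$. Its integral over any set of paths ending at $n$ is at most one. Hence
$$\mathbb E\big[e^{S_r(X',y)};\ X'\ge\hat y\text{ on }I_1,\ X'(t_1)=n\big]\le1.$$
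Apply Markov's inequality and sum over $r$ and $n$. The probability of fitting is at most $|\mathcal R|(2\lambda T+1)e^{-(E-\delta/2)T}$. $\square$

**Fact 3.** Suppose $X_1,\dots,X_m$ are independent Poisson processes with rate $\lambda$ after $t_0$ and rate at most $\lambda$ before $t_0$. Then the probability that flow $i$ is timely and $X_i$ does not fit $Y_i$ tends to zero, uniformly over causal networks.

**Proof.** We use the principle that Poisson arrivals see time averages [15]. Consider the filtration generated by $\omega$ and all the inputs. In this filtration $X_i$ is a Poisson process, and causality makes $Q=X_i-\hat Y_i$ adapted.

Let $\hat\pi_k$ be the fraction of $I_1$ on which $Q=k$. Then
$$S_r(X_i,Y_i)=\lambda|I_1|\,J_r(\hat\pi)+\int_{(t_0,t_1]}\log r\big(Q(t-)+1\big)\,\big(dX_i(t)-\lambda\,dt\big).$$
The last integrand is predictable and bounded. The integral therefore has mean zero and variance $O(T)$, uniformly over networks. With probability $1-O(1/T)$, it exceeds $-\delta T/6$ for all $r\in\mathcal R$, and also $X_i(t_1)\le2\lambda T$.

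On that event, rounding adds at most $2\lambda$ to the total delay before $t_1$. If the flow is timely, the mean of $\hat\pi$ is then at most $(bT+2\lambda)/|I_1|\le b'$ for large $T$. Since $|I_1|\ge(1-3\eta)T$, (2) gives some $r\in\mathcal R$ with $S_r\ge(E-\delta/3-\delta/6)T$. $\square$

**Fact 4.** There is $c_0>0$ such that, for large $T$, every fixed path $z$ and every Poisson path $X'$ on $I_2$,
$$\mathbb P\Big(\int_{I_2}|X'-z|\,dt\le2bT\Big)\le e^{-c_0T}.$$

**Proof.** Let $K=3b/\eta$, so that $2bT\le K|I_2|$ for large $T$. Cut $n=\lfloor|I_2|/L\rfloor$ consecutive pieces of a fixed length $L$ from $I_2$. On the stated event, at least $n/2$ pieces have integral at most $4KL$. On each such piece, $|X'-z|\le8K$ for at least half of the time.

Condition on the past at the start of a piece. At time $u$ into the piece, the probability that $|X'-z|\le8K$ is $O(u^{-1/2})$, because this bounds the largest atom of a Poisson variable with mean $\lambda u$. By Markov's inequality, the conditional probability that the piece has integral at most $4KL$ is $O(L^{-1/2})$. Choose $L$ to make it at most $1/16$. The stated event then has probability at most $2^n16^{-n/2}=2^{-n}$. $\square$

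(*Number of flows*) An output may depend on all the inputs, so we bound the lists for all possible outputs at once. Only rounded outputs with $\hat y(t_1)\le2\lambda T$ have nonempty lists. There are at most $(T^2+2)^{2\lambda T}$ of these on $[0,t_1]$.

For each of them, the inputs fit independently, each with probability at most $\alpha=e^{-(E-\delta)T}$. Let $\Lambda=\lceil\max\{T^2,2em\alpha\}\rceil$. The probability that $\Lambda$ or more inputs fit is at most $(em\alpha/\Lambda)^\Lambda\le2^{-T^2}$. Consequently,
$$\mathbb P(\text{some possible output has a list of size}\ge\Lambda)\le(T^2+2)^{2\lambda T}\,2^{-T^2}\to0.\tag{3}$$
Together with Fact 3, this proves (b) when $\delta<\gamma$.

For (a), take $\delta<E-R$, so that $\Lambda=\lceil T^2\rceil$ for large $T$. If flow $i$ is timely, then $X_i$ follows $Y_i$. If another input $X_j$ also follows $Y_i$, then $\int_{I_2}|X_j-X_i|\,dt\le2bT$.

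By causality, the list for $Y_i$ is determined at time $t_1$. The increments of $X_j$ on $I_2$ are thus independent of the list, of $X_j(t_1)$ and of $X_i$, taken jointly. By Fact 4, the probability that the list has at most $\Lambda$ members and contains such an $X_j$ is at most $\Lambda e^{-c_0T}\to0$. This proves (a).

**Construction (the network):** Each flow passes through its own copy of the following queue, which is built from a reversible birth–death chain [16].

**Fact 5.** For every $\delta>0$ there is $c>0$ such that the following holds for large $T$. There are a timely causal queue for one flow, a probability measure $q$ on paths, and an event called *regular*, such that
$$\mathbb P(Y\in\cdot\,,\ \text{regular}\mid X=x)\le e^{(E+\delta)T}q(\cdot)\quad\text{for every input }x.\tag{4}$$
Moreover, $\mathbb P(\text{not regular})\le e^{-2cT}$ when $X$ is Poisson with rate $\lambda$.

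**Proof.** Start from a minimizer for $J^*(b)$ and mix in a small amount of the geometric law with mean $b/2$. The mixture has full support and mean less than $b$. By convexity it has $\lambda J<E+\delta$.

Next convolve it with the law $(1-\theta)\theta^k$, taking $\theta>0$ small enough to keep the mean below $b$. Call the result $\pi$. Convolution does not increase $J$, by data processing, and it ensures $\pi_k\ge\theta\pi_{k-1}$. Thus the function
$$r(0)=0,\qquad r(k)=\pi_{k-1}/\pi_k\quad(k\ge1)$$
is bounded above.

The queue works in periods of a fixed length $L$. While it holds $k$ packets, it releases one at rate $\lambda r(k)$. At the end of each period it releases all $F$ remaining packets. In the final incomplete period it releases nothing.

Under the reference law $q$, each complete period independently contains Poisson departures of rate $\lambda$, followed by an independent batch that has size $k$ with probability $2^{-k-1}$. The incomplete period contains no departures.

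A point process with bounded predictable intensity $\lambda H_t$ has density $\prod_{\text{points }t}H_t\cdot\exp(\lambda\int(1-H_t)\,dt)$ with respect to a Poisson process of rate $\lambda$ [17]. Write $Q$ for the queue length. For any input, the density of the realized output with respect to $q$ is therefore $\exp(\sum Z)$, where each complete period contributes
$$Z=\sum_{\text{single departures }t}\log r(Q(t-))+\lambda\int\big(1-r(Q(t))\big)\,dt+(F+1)\log2.$$

Now let the input be Poisson, so that the periods are i.i.d. Within a period, $Q$ is an irreducible birth–death chain started at $0$. Its stationary law is $\pi$, by detailed balance. Thus $\mathbb P(Q(t)=k)$ tends to $\pi_k$ and is bounded by $\pi_k/\pi_0$. It follows that $\mathbb EF=O(1)$. By dominated convergence, as $L\to\infty$,
$$\frac1L\,\mathbb E\int_0^LQ\,dt\to\sum_kk\pi_k<b$$
and
$$\frac{\mathbb EZ}{L}\to\lambda\sum_k\pi_k\big[r(k)\log r(k)+1-r(k)\big]=\lambda J(\pi)<E+\delta.$$
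Fix $L$ so that the two left sides are below $b$ and $E+\delta$, respectively.

Call the run regular if $\int_0^TQ\,dt<bT$ and $\sum Z\le(E+\delta)T$. Then (4) holds. In any period, $Z$ and $\int Q\,dt$ are bounded above by a constant times one plus the number of arrivals. They therefore have finite moment generating functions at positive arguments. Chernoff's bound shows that an irregular run has exponentially small probability.

Finally, modify the queue so that, if the accumulated delay reaches $bT$, it empties itself and forwards all later packets immediately. This makes it timely on every input and changes no regular run. $\square$

**Analysis:** (*Converse*) Use Fact 5 with $\delta=\gamma/2$. Let $\Lambda'\le me^{-(E+\gamma)T}$ bound the size of Bob's lists, and put $k=\lceil m/T\rceil$.

Fix a set $I$ of $k$ inputs. Consider a second experiment in which their outputs are replaced by independent samples from $q$. In that experiment, condition on everything Bob sees and on the output links of the inputs outside $I$. The $k!$ assignments of $I$ to the remaining links are then equally likely, and at most $(\Lambda')^k$ of them agree with the lists.

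By (4), the probability in the actual experiment that all flows in $I$ are regular and correctly listed is at most $(\Lambda'e^{(E+\gamma/2)T})^k/k!$. Summing over $I$, the probability that some $k$ flows are regular and correctly listed is at most
$$\binom mk\frac{\big(\Lambda'e^{(E+\gamma/2)T}\big)^k}{k!}\le\big(e^2T^2e^{-\gamma T/2}\big)^k\to0.$$
The expected fraction of correct lists is therefore at most $1/T+e^{-2cT}+o(1)$. This proves (c). $\blacksquare$

## IV. Scenario 2: Flows Are Fingerprinted with Probability $p$

Bob now receives no records from Alice. They share only a secret key, which is independent of the traffic.

Each flow is selected independently with probability $p$. The fingerprints $1,\dots,M$ are put in a uniformly random order and dealt cyclically to the selected flows. They are therefore distinct unless more than $M$ flows are selected. The selection and the order are independent of the traffic and the key.

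Alice may delay packets only in the selected flows, and her delays are not charged to the network. For each output, Bob uses the key and that output alone to report either a fingerprint or "none".

**Theorem 2.** *Consider the setting above with $M=\lceil e^{RT}\rceil$, $R>0$, and $1\le mp\le M/2$.*

*(a) If $R<E$ and $mp^2=o(T)$, there is a causal fingerprinting scheme that is invisible and reliable. Reliability holds conditionally on whether or not the flow is selected.*

*(b) If $R>E$ and $mp^2\ge e^{-o(T)}$, there is a timely causal network against which every invisible scheme fails. Precisely, the probability of correct decoding given that flow $i$ is selected, averaged over $i$, tends to zero. This holds even if Alice processes the selected flows jointly and noncausally.*

Both conditions on $mp^2$ hold in each scenario of [1]. The first has $p=1$ and $m=O(T/\log T)$. The second has $mp^2=e^{-\Theta(\sqrt T)}$.

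**Proof.**

**Construction:** As in [1], [3], Alice begins with a buffering phase. Her codewords then adapt to the number of packets available, so she never runs short.

Fix $0<\delta<E-R$ and take the test of Section III. Choose $\ell\to\infty$ slowly enough that $\ell^2(1+mp^2)/T\to0$. Take $t_0,t_1,t_2$ to be multiples of $\ell$, and call $(j\ell,(j+1)\ell]$ block $j$.

For each fingerprint $w$, block $j$ and integer $n\ge0$, the secret codebook has an entry $c(w,j,n)$ consisting of $n$ independent uniform points in block $j$. All entries are independent. Alice treats a selected flow $N$ with fingerprint $w$ as follows.

1. On $[0,t_0]$ she releases $X(t)=N\big(t(1-\ell/t_0)\big)$. At time $t_0$ she holds exactly the arrivals of the preceding block.
2. In each later block $j$, she releases the $n_j$ packets that arrived in block $j-1$, in order, at the times $c(w,j,n_j)$.

This rule is causal and delays no packet by more than $2\ell$.

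Bob does not know the counts $n_j$, so he searches over them. For $h\in\{1,2\}$, call a vector of block counts on $I_h$ *plausible* if its probability under i.i.d. Poisson$(\lambda\ell)$ counts is at least $e^{-T/\sqrt\ell}$. Let $\mathcal X_{w,h}$ be the set of paths on $I_h$ obtained by choosing an initial value at most $2\lambda T$, choosing a plausible count vector, and reading the entries of $w$.

Given $y$, Bob lists each $w$ for which some path in $\mathcal X_{w,1}$ fits $y$. He retains a listed $w$ if some path in $\mathcal X_{w,2}$ follows $y$. If exactly one fingerprint is retained he reports it, and otherwise he reports "none".

**Analysis:** (*Invisibility*) By Chebyshev's inequality, the fingerprints are distinct except with probability at most $2/M$. This remains true given the selection status of any one flow.

Condition on the selection and on distinct fingerprints. A Poisson number of independent uniform points forms a Poisson process, and different flows use independent entries. Hence the $X_i$ are independent Poisson processes. A selected flow has rate $\lambda(1-\ell/t_0)$ before $t_0$ and rate $\lambda$ afterward.

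The $\chi^2$ divergence of this law from the original law is $e^{\lambda\ell^2/t_0}-1$. Mixing it into the original law with weight $p$ multiplies the $\chi^2$ divergence by $p^2$. Willie's distribution under $H_1$ is therefore within $2/M$ in total variation of a product law $\mathbb P_1$ that satisfies the bound used in [1],
$$\mathcal D(\mathbb P_1\|\mathbb P_0)\le mp^2\big(e^{\lambda\ell^2/t_0}-1\big)\to0,$$
where $\mathbb P_0$ is his distribution under $H_0$. Pinsker's inequality gives invisibility.

(*Reliability*) Keep the same conditioning. We first show that the true fingerprint is retained.

The entropy of a Poisson$(\lambda\ell)$ variable is $O(\log\ell)$. By Markov's inequality applied to the negative log-probability, the true count vectors are plausible with probability $1-O(\log\ell/\sqrt\ell)$. The initial values are at most $2\lambda T$ with probability tending to one. So a flow with fingerprint $w$ lies in $\mathcal X_{w,1}$ on $I_1$ and in $\mathcal X_{w,2}$ on $I_2$, with probability tending to one. The network does not know the codebook, so Fact 3 applies. Thus the probability that the flow is timely and $w$ is not retained tends to zero.

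We now exclude the other fingerprints. Let $B$ be a set of paths on $I_h$, and let $X'_v$ be a Poisson path with initial value $v$. The codebook path with initial value $v$ and counts $\mathbf n$ has the law of $X'_v$ conditioned on those counts. Therefore
$$\mathbb P(\mathcal X_{w,h}\cap B\ne\emptyset)\le\sum_{v\le2\lambda T}\ \sum_{\mathbf n\text{ plausible}}\mathbb P(X'_v\in B\mid\mathbf n)\le(2\lambda T+1)\,e^{T/\sqrt\ell}\max_v\mathbb P(X'_v\in B).\tag{5}$$
The factor in front of the maximum is $e^{o(T)}$.

By (5) and Fact 2, for each fixed $y$ the fingerprints are listed independently, each with probability at most $e^{-(E-\delta)T+o(T)}$. Since $R<E-\delta$, the argument for (3) shows that all lists have at most $\lceil T^2\rceil$ members, with probability tending to one.

Let $w$ be a fingerprint that flow $i$ does not carry. If flow $i$ is timely and $w$ is retained, some $x\in\mathcal X_{w,2}$ satisfies $\int_{I_2}|x-X_i|\,dt\le2bT$. The entries of $w$ on $I_2$ are independent of the pair consisting of $X_i$ and the list for $Y_i$. This is so even if another flow carries $w$, because those entries affect no input before $t_1$.

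By (5) and Fact 4, such an $x$ exists with conditional probability at most $e^{-c_0T+o(T)}$. A union bound over the at most $\lceil T^2\rceil$ listed fingerprints tends to zero. The argument covers both selected and unselected flows, and proves (a).

(*Number of flows*) The choice $m=M^2$, $p=1/(2M)$ meets all the conditions of the theorem on $m$ and $p$. For every $R<E$, Alice and Bob then invisibly trace $(1/2-o(1))e^{RT}$ flows in expectation through any timely causal network.

(*Converse*) Fix $0<\delta<R-E$, and pass each flow through its own copy of the queue in Fact 5. Let
$$\mathcal A=\{x:\ \mathbb P(\text{not regular}\mid X=x)>e^{-cT}\}.$$
By Markov's inequality, a Poisson flow lies in $\mathcal A$ with probability $\alpha\le e^{-cT}$. Let $U$ be the number of selected flows with $X_i\in\mathcal A$, and let $\beta=\mathbb EU/(mp)$.

We claim that invisibility forces $\beta\to0$. Suppose instead that $\beta\ge\beta_0>0$ along a subsequence. Willie counts the flows in $\mathcal A$ and raises an alarm if the count exceeds $m\alpha+\beta_0mp/4$.

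Let $G$ be the number of original flows $N_i$ in $\mathcal A$, and let $V$ be the number of these that are selected. Willie's count is $G$ under $H_0$ and $G-V+U$ under $H_1$. The inequalities of Chebyshev and Markov give
$$\mathbb P\Big(|G-m\alpha|\ge\frac{\beta_0mp}8\Big)\le\frac{64\alpha}{\beta_0^2mp^2}\to0,\qquad \mathbb P\Big(V\ge\frac{\beta_0mp}8\Big)\le\frac{8\alpha}{\beta_0}\to0.$$
Since $U$ is at most the number of selected flows and $mp\ge1$, we have $\mathbb EU^2\le2(mp)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\Big(U\ge\frac{\beta_0mp}2\Big)\ge\frac{(\mathbb EU)^2}{4\,\mathbb EU^2}\ge\frac{\beta_0^2}8.$$
Hence $\mathbb P_{\rm FA}\to0$ while $\mathbb P_{\rm MD}\le1-\beta_0^2/8+o(1)$. This contradicts invisibility and proves the claim.

Given that flow $i$ is selected, its fingerprint is uniform and independent of the key. If its output were an independent sample from $q$, Bob would be correct with probability at most $1/M$. By (4), the probability that he is correct and the run is regular is at most $e^{(E+\delta)T}/M$. His average success probability is therefore at most
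$$\beta+e^{-cT}+e^{(E+\delta-R)T}\to0.$$
This proves (b). $\blacksquare$

## V. Discussion

### A. Size of the exponent

Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $\kappa=8a^3/27\approx3.787$.

**Theorem 3.** *For all $\lambda,D>0$ we have $0<E<C$. As $b=\lambda D\to\infty$, $b^2J^*(b)\to\kappa$, that is,*
$$E\sim\frac{\kappa}{\lambda D^2}.$$

**Proof.** (*Strict inequality*) Positivity is part of Fact 1. At the geometric law $\pi_k=(1-\theta)\theta^k$ with $\theta=b/(1+b)$,
$$\frac{\partial J}{\partial\pi_k}=\log\frac1\theta+1-\frac{\mathbf 1\{k\ge1\}}{\theta}.$$
Moving $(\pi_0,\pi_1,\pi_2)$ in the direction $(-1,2,-1)$ preserves the mass and the mean, and the derivative of $J$ in that direction is $-1/\theta$. Hence $E<C$.

For large $b$, the problem becomes one of minimizing Fisher information under a first-moment constraint, where Airy functions are known to arise [18]. We use the following standard fact [19]. The operator $-d^2/dx^2+x$ on $(0,\infty)$, with a zero boundary value at $0$, has lowest eigenvalue $a$, with eigenfunction $\varphi(x)\propto\mathrm{Ai}(x-a)$. By scaling, every $\psi\in H_0^1(0,\infty)$ and $s>0$ satisfy
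$$\int\psi'^2+s^3\int x\psi^2\ge as^2\int\psi^2.\tag{6}$$
Normalize $\int\varphi^2=1$. Equality holds in (6) for $\psi=\varphi$ and $s=1$. Differentiating in $s$ there gives $\int x\varphi^2=2a/3$, and hence $\int\varphi'^2=a/3$. From now on let $s=2a/(3b)$.

(*Upper bound*) Let $\xi$ have density $f=\varphi^2$, and let $\pi$ be the law of $\lfloor\xi/s\rfloor$. Then $\pi\in\mathcal P(b)$. With $g=-\log f$, data processing gives
$$J(\pi)\le\mathcal D(\xi+s\,\|\,\xi)=\int f(x)\big[g(x+s)-g(x)\big]\,dx.$$
Here $g''=2(\varphi'/\varphi)^2-2(x-a)$, so $\int fg''=4a/3$. Also $\int fg'=0$.

The function $\varphi$ has a simple zero at $0$, and $\varphi'/\varphi=O(\sqrt x)$ at infinity. Thus $|g''(x+u)|=O(x^{-2}+1+x)$ uniformly in $0\le u\le1$, and this bound is integrable against $f$. Taylor's formula and dominated convergence give
$$J^*(b)\le\frac{s^2}2\Big(\frac{4a}3+o(1)\Big)=\frac{\kappa+o(1)}{b^2}.$$

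(*Lower bound*) Let $\pi$ be a minimizer, and put $\pi_{-1}=0$ and $u_k=\sqrt{\pi_k}$. Then
$$J(\pi)=\sum_{k\ge0}d(\pi_{k-1},\pi_k),\qquad d(x,y)=x\log(x/y)-x+y.$$
We have $d(x,y)\ge(\sqrt x-\sqrt y)^2$, and the ratio of the two sides tends to $2$ as $x/y\to1$. The upper bound therefore implies $|u_k-u_{k-1}|=O(1/b)$, uniformly in $k$.

Fix $\epsilon>0$ and put $v_k=(u_k-\epsilon/\sqrt b)_+$. If $v_k\ne v_{k-1}$, one of $u_k,u_{k-1}$ exceeds $\epsilon/\sqrt b$. At all such indices $u_k/u_{k-1}\to1$ uniformly, so
$$J(\pi)\ge(2-o(1))\sum_{k\ge0}(v_k-v_{k-1})^2.$$

The indices $k>b/\epsilon$ carry mass at most $\epsilon$. On the other indices, use $u_k^2-v_k^2\le2\epsilon u_k/\sqrt b$ and the Cauchy–Schwarz inequality. This gives $\sum v_k^2\ge1-\epsilon-2\sqrt\epsilon-o(1)$.

Let $\psi$ be piecewise linear with $\psi(0)=0$ and $\psi(k+1)=v_k$. Then
$$\int\psi'^2=\sum(v_k-v_{k-1})^2,\qquad\int\psi^2=\sum v_k^2-\frac16\int\psi'^2,\qquad\int x\psi^2\le b+2.$$
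Since $\int\psi'^2=O(b^{-2})$, substitution in (6) yields
$$\liminf_{b\to\infty}b^2J^*(b)\ge2\Big[\frac{4a^3}9(1-\epsilon-2\sqrt\epsilon)-\frac{8a^3}{27}\Big].$$
Letting $\epsilon\to0$ gives $\kappa$. $\blacksquare$

Theorems 1 and 3 give a design rule. For $m=e^{RT}$ flows, the critical average delay below which tracing cannot be prevented is asymptotic to
$$\sqrt{\frac{\kappa\,T}{\lambda\log m}},$$
where first $T\to\infty$ and then $R/\lambda\to0$. By (1), the condition $C<R$ for $M/M/1$ queues requires a delay of about $T/\log m$.

### B. Source of the loss

The drop from $C$ to $E$ needs both Willie and a well-designed network. For a single flow, Theorem 2 shows that the invisible limit is $E$. The next result shows that the network alone cannot enforce this limit. It uses batch inputs, as Giles and Hajek [7] did.

**Theorem 4.** *Let $m=p=1$, and drop the requirement of invisibility. For every $0<R<C$ there is a reliable scheme with $\lceil e^{RT}\rceil$ fingerprints.*

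**Proof.**

**Construction:** Fix a small $\eta>0$ and put
$$\tau=(1-\eta)T,\qquad b'=\frac b{1-\eta},\qquad\theta=\frac{b'}{1+b'},\qquad\rho=\frac\lambda{b'(1+b')}.$$
The codewords are independent compound Poisson paths on $[\eta T,T]$ in which batches of size $j\ge1$ occur at rate $\rho\theta^j$. Their batch rate is $\rho b'$ and their packet rate is $\lambda$.

Alice holds all packets until $\eta T$. She then releases the minimum of her codeword and $N_1$. Bob accepts a codeword $x$ if $x\ge y$, $\int(x-y)\,dt\le bT=b'\tau$, and $x(T)\ge(1-\eta)\lambda\tau$.

**Analysis:** By the law of large numbers, with probability tending to one Alice never runs short and her codeword meets the last condition. It is then accepted if the flow is timely.

Every other codeword is independent of $y$. An accepted path with $k$ batches and $n$ packets has density
$$\theta^n\rho^ke^{-\rho b'\tau}\le\theta^n\cdot\rho^k\exp\Big(-\rho\int(x-y)\,dt\Big).$$
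The second factor is the path density of a process that runs backward from $n$ and jumps from its current value $v$ to each of $y(t),\dots,v-1$ at rate $\rho$. Its total mass is at most one.

Summing over $n$, a wrong codeword is accepted with probability at most $\theta^{(1-\eta)\lambda\tau}/(1-\theta)$. A union bound gives reliability for $R<(1-\eta)^2\lambda\log(1+1/b')$, and this bound tends to $C$ as $\eta\to0$. $\blacksquare$

Invisibility therefore reduces the number of bits that can be guaranteed in one flow by a factor of at least $C/E\sim\lambda D/\kappa$.

### C. Extension to an expected delay constraint

Suppose the network promises only that the total delay of a flow, averaged over flows and randomness, is at most $bT$. If $R<E$, continuity gives $D'>D$ with $R<\lambda J^*(\lambda D')$. By Markov's inequality, an expected fraction of at least $1-D/D'$ of the flows meets the budget for $D'$. By Theorem 1(a), Bob traces an expected fraction of at least $1-D/D'-o(1)$.

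Theorem 1(c) still applies when $R>E$. Thus $E$ is also the threshold for protecting almost all flows against passive tracing under this weaker constraint.

### D. Limits of the model

The proofs use Poisson traffic, conservation of packets, and a delay $D$ that stays fixed as $T$ grows. They do not cover dummy packets or losses. Theorem 2(b) assumes flow-by-flow decoding and no feedback to Alice. It also excludes exponentially small $mp^2$, where atypical flows occur naturally in numbers large enough to conceal Alice's. We have not determined the exponent in these cases.

## VI. Conclusion

We determined the exponent for tracing Poisson flows through causal networks that only delay packets, under an average delay budget. Below $E=\lambda J^*(\lambda D)$, one test succeeds against all such networks, including those that coordinate their flows. Above $E$, independent state-dependent queues defeat every test. The same threshold governs invisible fingerprinting with flow-by-flow decoding in the range of Theorem 2. For large delay it falls as $\kappa/(\lambda D^2)$, whereas $M/M/1$ queues permit an exponent of order $1/D$.
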